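# Deep Self-attention Loses Rank Logarithmically, at a Rate Set by the QK-eigenspectrum Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

Stacked self-attention layers make tokens alike, and the known bounds on this rank collapse are exponential or doubly exponential in the depth. Bao, Hataya and Karakida suggested that a query-key (QK) eigenspectrum with non-zero mean and small variance slows the collapse. Their evidence was a one-layer approximation on random-walk tokens and a comparison of norm bounds. We solve the deep problem in the same data model, for causal attention-only networks with the exact softmax. For QK matrices of sufficiently large trace, which may be asymmetric and differ across layers, we derive an asymptotically exact formula for the rank after $L$ layers. Under the usual temperature and random orthogonal value matrices, with sequence length proportional to the dimension $d$, it gives
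$$
\text{rank}\ \sim\ \frac{e^{-\gamma}}{2}\cdot\frac{(\text{eigenvalue mean})^2}{\text{eigenvalue variance}}\cdot\frac{d\,\log\log L}{\log L},
$$
where $\gamma$ is Euler's constant. This holds up to stretched-exponential depth. Deep attention becomes uniform on a recent window of Dickman-distributed width, so the variance trades rank against entropy at an explicit rate.

## 1 Introduction

A self-attention layer replaces each token by a weighted average of tokens. Repeated averaging destroys information: Dong et al. (2021) proved that attention-only networks with small weights approach rank one doubly exponentially in the depth. Wu et al. (2024) proved exponential convergence under causal masks, and Noci et al. (2022) connected the phenomenon to vanishing gradients. Large weights are no simple remedy, because attention of low entropy accompanies unstable training (Zhai et al., 2023).

Bao et al. (2024) proposed to look at the shape of the QK-eigenspectrum. They modeled tokens as a Gaussian random walk and argued that a spectrum concentrated around a non-zero mean localizes attention and mitigates both failures. Their calculation treats one layer with a piecewise linear softmax. Their conclusion about depth rests on an upper bound becoming weaker, which does not show that any rank survives. Two questions remain. **(Q1)** *How much* rank is left after $L$ layers, as a function of the QK matrices? **(Q2)** *What* do deep layers attend to, and with what entropy?

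Existing theories address other regimes. Spectral analyses describe attention with centered random weights or model scores (Nait Saada et al., 2024; Hayase et al., 2025; Li and Yao, 2026). Signal propagation theories start from nearly equidistant tokens, where attention passes abruptly from global averaging to selecting a few tokens (Giorlandino and Goldt, 2025; Chen et al., 2025). To our knowledge, no earlier result computes the rank of a deep softmax network as a function of depth between these extremes.

We show that, on random-walk tokens, each layer keeps the *running records* of a scalar random walk among the tokens that survived so far. This process can be solved exactly, and the softmax network follows it for a very large number of layers (Section 3). The result is a formula for the rank, which decays only logarithmically with depth and decreases strictly with the eigenspectrum variance (Section 4). This proves the rank prediction of Bao et al. in our setting. The entropy of deep layers, however, moves in the direction opposite to their prediction (Section 5).

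## 2 Setup

**Notation.** We write $y_+=\max(y,0)$ and $\mathsf H(y)=\sum_{1\le k\le y}1/k$, so that $\mathsf H(y)=0$ for $y<1$. Intervals of token indices consist of integers. The number of singular values of a matrix that exceed $\varepsilon$ is denoted by $\operatorname{rank}_\varepsilon$. The constants $c,C>0$ are absolute, except under Assumption 2, where they may depend on the constants fixed there.

**Data.** We use the model of Bao et al. (2024).

**Assumption 1 (Random walk).** Let $\mathbf g_1,\mathbf g_2,\dots$ be independent $\mathcal N(\mathbf 0,\mathbf I_d)$ vectors, independent of the weights. Put $\mathbf x_t=\mathbf g_1+\dots+\mathbf g_t$ and $\mathbf X=[\mathbf x_1\cdots\mathbf x_T]$, where $T\ge2$. The input is $\mathbf X^0=\boldsymbol\Sigma^{1/2}\mathbf X$.

**Network.** We study causal, single-head, attention-only networks. For $\ell=1,\dots,L$, the row-stochastic matrix $\mathbf A^\ell$ and the output are
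$$
A^\ell_{ts}\propto \mathbb 1_{\{s\le t\}}\exp\Big(\tfrac1\lambda(\mathbf x_s^{\ell-1})^\top\mathbf W_{\rm QK}^\ell\,\mathbf x_t^{\ell-1}\Big),\qquad
\mathbf X^\ell=\mathbf W_{\rm V}^\ell\mathbf X^{\ell-1}(\mathbf A^\ell)^\top .
$$
All token mixing is contained in the *rollout* $\mathbf R^\ell=\mathbf A^\ell\cdots\mathbf A^1$ (Abnar and Zuidema, 2020), with $\mathbf R^0=\mathbf I$. Indeed, $\mathbf X^\ell=\mathbf P_\ell\mathbf X(\mathbf R^\ell)^\top$ for $\mathbf P_\ell=\mathbf W_{\rm V}^\ell\cdots\mathbf W_{\rm V}^1\boldsymbol\Sigma^{1/2}$. We measure collapse by $\operatorname{rank}_\varepsilon(\mathbf R^L)$.

**Effective QK matrices.** Define
$$
\mathbf W_\ell=\tfrac1\lambda\mathbf P_{\ell-1}^\top\mathbf W_{\rm QK}^\ell\mathbf P_{\ell-1},\qquad
\widehat{\mathbf W}_\ell=\frac{\mathbf W_\ell}{\operatorname{tr}\mathbf W_\ell},\qquad
\omega_\ell(a,c)=\mathbf x_a^\top\widehat{\mathbf W}_\ell\mathbf x_c .
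$$
The logit of key $s$ for query $t$ in layer $\ell$ is then
$$
\operatorname{tr}(\mathbf W_\ell)\sum_{a,c}R^{\ell-1}_{sa}R^{\ell-1}_{tc}\,\omega_\ell(a,c). \tag{1}
$$
The weights may be deterministic or random. We suppose throughout that there are numbers $\tau,\xi>0$ with
$$
\operatorname{tr}\mathbf W_\ell\ge\tau,\qquad \operatorname{tr}\mathbf W_\ell/\|\mathbf W_\ell\|_{\rm F}\ge\xi\qquad\text{for all }\ell .
$$
For symmetric matrices, the last ratio is the concentration parameter of Bao et al. With a sufficiently large absolute constant $C_0$, put
$$
\Lambda=\log(2TL),\qquad K=\big\lceil C_0(1+T/\xi^2)\Lambda^2\big\rceil,\qquad \Delta=L_*K^{17}\big(T^{-1/2}+\tau^{-1}\big).
$$
Here $L_*=1$ if $(\mathbf W_1,\dots,\mathbf W_L)$ is exchangeable, for example i.i.d. or all equal. Otherwise $L_*=L$. We have not optimized the exponents.

## 3 Token survival probability

**From attention to records.** Fix a base index $t_0$. For $a\ge t_0$, define
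$$
Z_\ell(a)=(a-t_0)+(\mathbf x_a-\mathbf x_{t_0})^\top\widehat{\mathbf W}_\ell\mathbf x_{t_0}.
$$
Given the weights and $\mathbf x_{t_0}$, the vector $\mathbf Z=(Z_1,\dots,Z_L)$ is a Gaussian random walk with unit drift in every coordinate.

When $t_0\le a\le c$ and $c-t_0$ is small, $\omega_\ell(a,c)$ is close to $Z_\ell(a)$ plus a term that does not depend on $a$. Nearby queries therefore rank their keys in nearly the same order. If attention is sharp, each query copies the best key available to it. This motivates the sets
$$
S_0=[t_0,\infty),\qquad S_\ell=\{b\in S_{\ell-1}: Z_\ell(b)>Z_\ell(a)\text{ for all }a\in S_{\ell-1},\ a<b\}.
$$
Let $\phi_\ell(j)$ be the last point of $S_\ell$ not exceeding $j$. It is the first maximizer of $Z_\ell$ on $S_{\ell-1}\cap[t_0,j]$.

**Definition 1 (Token survival probability).** For $\mathbf x\in\mathbb R^d$ and an independent $\mathbf g\sim\mathcal N(\mathbf 0,\mathbf I_d)$, let
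$$
M(\mathbf x)=\Big(\max_{\ell\le L}\frac{\mathbf g^\top\mathbf W_\ell\mathbf x}{\operatorname{tr}\mathbf W_\ell}\Big)_+,\qquad
p(\mathbf x)=\exp\big(-\mathbb E_{\mathbf g}\,\mathsf H(M(\mathbf x)^2)\big).
$$

The next lemma shows that $p(\mathbf x_{t_0})$ is the density of $S_L$.

**Lemma 1 (Iterated records).** *Condition on the weights and on $\mathbf x_{t_0}=\mathbf x$. Put $q_k=\mathbb P_{\mathbf g}(M(\mathbf x)^2\ge k)$ and*
$$
Q(z)=\sum_{j\ge0}Q_jz^j=\exp\Big(\sum_{k\ge1}\frac{q_k}{k}z^k\Big).
$$
*The gaps between consecutive points of $S_L$ are i.i.d., and each exceeds $j$ with probability $Q_j$. Their mean is $Q(1)=1/p(\mathbf x)$.*

All proofs are in Appendix B. For $L=1$, Lemma 1 is the classical identity of Sparre Andersen and Spitzer (Feller, 1971, Ch. XII). The general case iterates its proof and is closely related to the multivariate Wiener–Hopf factorizations of Greenwood and Shaked (1977). A similar logarithmic transform solves hierarchical coalescence processes (Faggionato et al., 2012). We claim no novelty for this technique.

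**From records back to attention.** The actual network differs from the record process. Distant queries rank keys differently, and near-ties produce mixtures of tokens. These defects could spread with depth. The main technical step is to show that they stay confined.

**Lemma 2 (Coupling).** *Suppose $\Delta\le1$. Let $m=K^7$, $m<t\le T$, $t_0=t-m$, and $b=\phi_L(t)$. With probability at least $1-C\Delta$, both $R^L_{tb}$ and $R^L_{bb}$ are at least $1-T^{-10}$.*

The idea is that a defect can advance through successive stretches of the sequence only if they fail at strictly increasing layers. The stretches are independent, so a long increasing run is factorially unlikely, however large $L$ is.

## 4 How fast is rank lost?

**Theorem 1 (Rank formula).** *Under Assumption 1, for every $\varepsilon\in[T^{-8},1/2]$,*
$$
\mathbb E\,\Big|\operatorname{rank}_\varepsilon(\mathbf R^L)-\sum_{t=1}^Tp(\mathbf x_t)\Big|\le CT\Delta .
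$$
*Moreover, $\sum_tp(\mathbf x_t)\ge e^{-4}T/K$ with probability at least $1-T^{-10}$.*

The relative error thus vanishes in probability whenever $K\Delta\to0$. Suppose, for example, that $\xi^2\ge cT$ and $\tau\ge c\sqrt T$. Then the theorem covers arbitrary such matrices up to depth $T^{0.49}$, and exchangeable ones up to depth $\exp(T^{1/100})$. Within its range, the formula has three consequences.

- *Scale is irrelevant.* Only the normalized matrices $\widehat{\mathbf W}_\ell$ enter.
- *Order is irrelevant.* Permuting the effective matrices leaves the leading-order rank unchanged.
- *Repetition is free.* If all effective matrices are equal, $L$ layers retain the same rank as one layer, to leading order.

**Remark 1.** The formula also describes the hidden representation when $\boldsymbol\Sigma=\mathbf I$, the value matrices are orthogonal, and $d\ge2T$. In that case the singular values of $\mathbf X/\sqrt d$ lie in $[1/8,2T]$ with probability tending to one. Hence $\operatorname{rank}_{1/16}(\mathbf X^L/\sqrt d)$ lies between $\operatorname{rank}_{1/2}(\mathbf R^L)$ and $\operatorname{rank}_{1/(32T)}(\mathbf R^L)$.

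**The role of the eigenspectrum.** We now evaluate the formula for a prescribed spectrum at the usual temperature.

**Assumption 2.** We have $\boldsymbol\Sigma=\mathbf I$ and $\lambda=\sqrt d$. The value matrices are independent Haar orthogonal matrices. All layers share a symmetric $\mathbf W_{\rm QK}$ whose eigenvalues are bounded by a constant and have mean $\bar w$ and variance $\nu^2\bar w^2$, for fixed $\bar w,\nu>0$. Finally, $T\to\infty$, $T/d\to\kappa\in(0,\infty)$, and $\log L\le T^{1/100}$.

For independent standard normal variables $Y_0,\dots,Y_L$, define
$$
\zeta=\big(Y_0+\nu\max_{1\le\ell\le L}Y_\ell\big)_+,\qquad f_L(r)=\exp\big(-\mathbb E\,\mathsf H(r\zeta^2)\big).
$$

**Theorem 2 (Logarithmic collapse).** *Under Assumptions 1 and 2, for $\varepsilon\in[T^{-8},1/2]$,*
$$
\operatorname{rank}_\varepsilon(\mathbf R^L)=(1+o_{\mathbb P}(1))\sum_{t=1}^Tf_L(t/d). \tag{2}
$$
*For all $L\ge1$ and $r>0$, the value $f_L(r)$ is strictly decreasing in $\nu$. If $L\to\infty$, then*
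$$
\operatorname{rank}_\varepsilon(\mathbf R^L)=(1+o_{\mathbb P}(1))\,\frac{e^{-\gamma}\,d\,\log\log L}{2\nu^2\log L}. \tag{3}
$$

**Arbitrary temperatures.** Theorem 1 needs a large trace. Without that condition we can still prove a bound that is polynomial in the depth.

**Theorem 3 (Any temperature).** *Under Assumption 1, let $\tau,\xi>0$ be arbitrary and put $w=5L^2(K+\tau^{-1}\log T)$. With probability at least $1-T^{-10}$,*
$$
\max_t\sum_s(t-s)R^L_{ts}\le w\qquad\text{and}\qquad\operatorname{rank}_{1/2}(\mathbf R^L)\ge cT/w .
$$

> **A1: How much rank is left?**
> - When $K\Delta$ is small, the rank is $\sum_t p(\mathbf x_t)$ to leading order.
> - Under Assumption 2, it depends on the spectrum only through variance divided by squared mean, and it decreases strictly with this ratio.
> - At large depth it is inversely proportional to this ratio and decays like $\log\log L/\log L$.

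## 5 What does slow collapse cost in entropy?

The coupling also identifies the attention pattern. Let $D$ have the Dickman distribution, defined by
$$
\mathbb Ee^{-uD}=\exp\Big(-\int_0^1\frac{1-e^{-uy}}{y}\,dy\Big).
$$

**Theorem 4 (Localization at depth).** *Under Assumptions 1 and 2, let $L\to\infty$ and $t/T\to\theta\in(0,1]$. There is a random integer $N$ such that row $t$ of $\mathbf A^L$ is within $o_{\mathbb P}(1)$, in total variation, of the uniform distribution on $[t-N+1,t]$. The Shannon entropy of this row is $\mathrm{Ent}_t=\log N+o_{\mathbb P}(1)$. In distribution,*
$$
\frac{N}{2\nu^2(t/d)\log L}\to D,\qquad e^{\mathrm{Ent}_t}f_L(t/d)\to e^{-\gamma}D .
$$

**Comparison with collapse bounds.** The doubly exponential rate of Dong et al. (2021) concerns unmasked attention with small weights. For causal attention, Wu et al. (2024, Theorem 1) give the rate $(1-a)^L$, where $a$ is a lower bound on the unmasked attention weights. Under Assumption 2, $A^1_{T1}\le\exp(-cT^{3/2})$ with high probability. Their bound therefore takes effect only far beyond the depths of Theorem 2.

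**Comparison with entropy collapse.** Bao et al. (2024) argued from an entropy lower bound that a smaller variance also raises the entropy. For deep layers under Assumption 2, the opposite holds. Halving the variance doubles the rank and lowers the entropy by $\log2$. The last limit in Theorem 4 does not involve the spectrum at all.

Both collapses can nevertheless be avoided at large depth. If $L\to\infty$ and $\log L=T^{o(1)}$, the entropy diverges while the rank is $T^{1-o(1)}$. This entropy comes from averaging over neighboring tokens that have already merged.

**Comparison with clustering dynamics.** Long-lived token clusters are known in other attention models. Examples are the leaders of hardmax attention (Alcalde et al., 2024), metastable states (Geshkovski et al., 2024), and the Rényi centers of causal attention (Karagodin et al., 2024). Gao et al. (2026) find merging times that are exponential in the overlap gap. Our results count the clusters as a function of depth and of the weights. The limiting law in Theorem 4 is the age distribution for the universal gap law of Faggionato et al. (2012, Theorem 2.19 with $c_0=1$), which also arises in the East model of glasses.

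> **A2: What do deep layers attend to?**
> - Attention is uniform on a recent window of width about $2\nu^2(t/d)(\log L)\,D$.
> - Entropy plus the logarithm of the survival probability has a universal limit. The variance selects a point on this trade-off.

## 6 Conclusion and limitation

On random-walk tokens, deep attention with a concentrated QK-eigenspectrum behaves as an iterated record process. This determines its rank, its attention window, and its entropy.

The analysis has three limitations. First, it concerns single-head networks without skip connections, normalization, or feed-forward blocks, and with weights independent of the input sequence. Second, the exact formula requires $\tau$ to exceed a power of $K$, and $\xi^2$ to be not much smaller than $T$. For bounded $\tau$ we prove only Theorem 3, and we do not know whether the logarithmic law persists. Third, the error bounds are far too large for practical sizes. We make no claim about training or real text.

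## A Helper lemmas

Besides standard concentration on Gaussian space and on the sphere, we use four published facts.

**(F1) Hanson–Wright** (Rudelson and Vershynin, 2013). For a standard Gaussian vector $\mathbf h$, a matrix $\mathbf B$, and $u\ge1$,
$$\mathbb P\big(|\mathbf h^\top\mathbf B\mathbf h-\operatorname{tr}\mathbf B|>u\|\mathbf B\|_{\rm F}\big)\le2e^{-cu}.$$

**(F2) Cycle lemma** (Feller, 1971, XII.6). Call $i$ a ladder index of $y_1,\dots,y_n$ if the $i$-th partial sum strictly exceeds all earlier ones, including $0$. Suppose the total sum is positive, and let $r$ count the cyclic shifts in which $n$ is a ladder index. Then $r\ge1$, and each such shift has exactly $r$ ladder indices.

**(F3) Nazarov's inequality** (Chernozhukov et al., 2017). Consider $n$ jointly Gaussian centered variables with variances at least $\sigma^2$. Their maximum falls in any given interval of length $h$ with probability at most $h(\sqrt{2\log n}+2)/\sigma$.

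**(F4) Gaussian comparison** (Chernozhukov et al., 2015, Theorem 2). Suppose the covariances of two centered Gaussian vectors in $\mathbb R^n$, $n\ge2$, differ entrywise by at most $h$. Then the distribution functions of their maxima differ by at most $Ch^{1/3}\max\{1,\log(n/h)\}^{2/3}$. Here $C$ depends only on the smallest and largest variance of the second vector, assumed positive. The case $n=1$ is covered by duplicating the coordinate.

For an interval $I$, write $\mathbf g_I=\sum_{i\in I}\mathbf g_i$. Call $\mathbf x$ *regular* if $\max_\ell\|\widehat{\mathbf W}_\ell\mathbf x\|^2\le K/(40\Lambda)$.

**Lemma 3.** *With probability at least $1-T^{-10}$, all of $\mathbf x_1,\dots,\mathbf x_T$ are regular and, for all $\ell$ and all intervals $I,J\subset[1,T]$,*
$$
\big|\mathbf g_I^\top\widehat{\mathbf W}_\ell\mathbf g_J-|I\cap J|\big|\le\tfrac14\sqrt{K|I||J|/T}. \tag{4}
$$

*Proof.* Condition on the weights. The form in (4) has matrix $\mathbf 1_I\mathbf 1_J^\top\otimes\widehat{\mathbf W}_\ell$, with trace $|I\cap J|$ and Frobenius norm at most $\sqrt{|I||J|}/\xi$. The form $\|\widehat{\mathbf W}_\ell\mathbf x_t\|^2$ has trace and Frobenius norm at most $T/\xi^2$. Apply (F1) with $u=C\Lambda$, take a union bound over at most $2LT^4$ forms, and choose $C_0$ large. ∎

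**Lemma 4.** *If $\mathbf x$ is regular, then $q_k\le e^{-2k/K}$ for $k\ge K$, $p(\mathbf x)\ge e^{-4}/K$, and $\sum_{i\ge j}Q_i\le e^4Ke^{-j/K}$.*

*Proof.* A Gaussian union bound gives $q_k\le Le^{-20k\Lambda/K}$, which implies the first claim. Therefore
$$
\log Q(e^{1/K})\le\sum_{k\le K}\frac{1+2k/K}{k}+\sum_{k>K}\frac{e^{-k/K}}{k}\le\log K+4 .
$$
The other claims follow because $Q_i\ge0$ and $Q(1)=1/p(\mathbf x)$. ∎

## B Proofs

### B.1 Proof of Lemma 1

Shift indices so that $t_0=0$. Cutting the increments of $\mathbf Z$ at the points of $S_\ell$ produces i.i.d. blocks. This is clear for $\ell=0$. If it holds for $\ell-1$, then $Z_\ell$ sampled along $S_{\ell-1}$ is a random walk tending to $+\infty$. Its ladder indices give $S_\ell$, so the strong Markov property proves the claim for $\ell$.

Let $\sigma^\ell_r$ be the $r$-th positive point of $S_\ell$. Define a measure on $\mathbb N\times\mathbb R^L$ by
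$$
h_\ell(B)=\sum_{r\ge1}\frac1r\,\mathbb P\big((\sigma_r^\ell,\mathbf Z(\sigma_r^\ell))\in B\big).
$$
Let $V_n=(\sigma_n^{\ell-1},\mathbf Z(\sigma_n^{\ell-1}))$. It is invariant under cyclic shifts of the first $n$ blocks of level $\ell-1$. Apply (F2) to the $\ell$-th coordinates of their sums and take expectations:
$$
\sum_{r\ge1}\frac1r\,\mathbb P(V_n\in B,\ n\text{ is the $r$-th ladder index})=\frac1n\,\mathbb P\big(V_n\in B,\ Z_\ell(\sigma_n^{\ell-1})>0\big).
$$
Summing over $n$ shows that $h_\ell$ is the restriction of $h_{\ell-1}$ to $\{z_\ell>0\}$. Hence
$$
\sum_r\frac1r\,\mathbb P(\sigma_r^L=k)=\frac1k\,\mathbb P\big(\min_\ell Z_\ell(k)>0\big)=\frac{1-q_k}{k}.
$$
The last equality holds because $\mathbf Z(k)$ has the law of $(k-\sqrt k\,\mathbf g^\top\widehat{\mathbf W}_\ell\mathbf x)_\ell$.

Put $G(z)=\mathbb Ez^{\sigma_1^L}$. Multiplying by $z^k$ and summing gives $-\log(1-G(z))=-\log(1-z)-\log Q(z)$ for $0\le z<1$. Thus
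$$Q(z)=\frac{1-G(z)}{1-z}=\sum_j\mathbb P(\sigma_1^L>j)z^j .$$
Finally, $\log Q(1)=\sum_kq_k/k=\mathbb E_{\mathbf g}\mathsf H(M(\mathbf x)^2)$. ∎

**The age of the record process.** We need two consequences. Let $u_n=\mathbb P(t_0+n\in S_L)$, and let $J_n=t_0+n-\phi_L(t_0+n)$ be the distance back to the last survivor. Then
$$
\sum_nu_nz^n=\frac1{(1-z)Q(z)},\qquad \mathbb P(J_n=j)=u_{n-j}Q_j\quad(0\le j\le n).
$$
The coefficients of $1/Q$ sum to $p(\mathbf x)$ and are bounded in absolute value by those of $Q$. For regular $\mathbf x$, Lemma 4 therefore gives $|u_n-p(\mathbf x)|\le e^4Ke^{-n/K}$. With $m=K^7$, it follows that
$$
\mathbb P(J_n\ge j)\le e^4Ke^{-j/K},\qquad \sum_{j\ge0}\big|\mathbb P(J_m=j)-p(\mathbf x)Q_j\big|\le CmK^2e^{-m/K}\le T^{-10}. \tag{5}
$$

### B.2 Proof of Lemma 2

Put $\delta=K^8(T^{-1/2}+\tau^{-1})$ and $\eta_\ell=\ell Te^{-\tau\delta}$. Since $\Delta\le1$ and $\tau\delta\ge K$, we have
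$$K\le T,\qquad\delta\le\tfrac16,\qquad\eta_L\le T^{-10},\qquad16T\eta_L\le\delta .$$

**Step 1: scores.** On the event of Lemma 3, inequality (4) gives $|\omega_\ell|\le2T$ and
$$
\omega_\ell(b,c)-\omega_\ell(a,c)\ge\tfrac34K\qquad(a+K\le b\le c), \tag{6}
$$
$$
\big|\omega_\ell(b,c)-\omega_\ell(a,c)-Z_\ell(b)+Z_\ell(a)\big|\le\delta\qquad(t_0\le a,b\le c\le t). \tag{7}
$$
In both cases $I$ is the interval between $a$ and $b$. For (6) take $J=[1,c]$, and for (7) take $J=(t_0,c]$.

**Step 2: near-ties.** For $t_0\le a<b\le t$, define the first failure layer
$$
F(a,b)=\min\{\ell\le L:Z_\ell(b)-Z_\ell(a)\le3\delta\},\qquad\min\emptyset=\infty .
$$
Call the pair *tied* if $F(a,b)<\infty$ and the difference at that layer is at least $-3\delta$. By (6) and (7), pairs with $b-a\ge K$ have $F=\infty$. At most $mK$ pairs remain.

Fix one, and put $D_\ell=Z_\ell(b)-Z_\ell(a)$. Given the weights and $\mathbf x_{t_0}$, the $D_\ell$ are jointly Gaussian with common mean $b-a\ge1$. Whatever its variance, such a variable has density at most $1$ on $[-1/2,1/2]$. So the tie probability is at most $6L\delta$.

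Now suppose the weights are exchangeable. A tie at layer $\ell$ requires $D_\ell$ to be the unique minimum of $D_1,\dots,D_\ell$. Its probability is therefore at most
$$\frac1\ell\,\mathbb P\Big(\big|\min_{j\le\ell}D_j\big|\le3\delta\Big).$$
Condition again on the weights and $\mathbf x_{t_0}$. The coordinates of variance at most $1/(8\Lambda)$ all exceed $3\delta$, except with probability $Le^{-\Lambda}\le\delta$. Applying (F3) to the others bounds the last probability by $C\delta\Lambda$. Summing over $\ell$ gives $C\delta\Lambda^2\le C\delta K$.

In either case, no pair is tied except with probability $CmK^2\delta L_*=C\Delta$. Points $a<b$ of $S_{\ell-1}$ satisfy $Z_j(b)>Z_j(a)$ for all $j<\ell$. So, in the absence of ties, for $a<b\le t$,
$$
\begin{aligned}
a,b\in S_{\ell-1}&\ \Longrightarrow\ |Z_\ell(b)-Z_\ell(a)|>3\delta,\\
a\in S_{\ell-1},\ b\in S_\ell&\ \Longrightarrow\ F(a,b)>\ell .
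\end{aligned}\tag{8}
$$

**Step 3: long gaps and long chains.** By (5) and a union bound, every interval $[j+K,j+K^2]$ with $t_0\le j\le t-K^2$ meets $S_L$, except with probability $CT^{-10}$.

Let $n=K^5$. A *chain* consists of indices $b_0=t_0$ and $(a_i,b_i)_{1\le i\le n}$ with
$$
K\le b_i-b_{i-1}\le K^2,\qquad b_i-K<a_i<b_i,\qquad F(a_1,b_1)<\dots<F(a_n,b_n).
$$
There are at most $K^{3n}$ choices of indices. For each choice, the intervals $(a_i,b_i]$ are disjoint. Given the weights and $\mathbf x_{t_0}$, their failure layers are independent, with laws depending only on their lengths. If $n_k$ of them have length $k$, the probability of strict increase is at most $\prod_k1/n_k!\le K^n/n!$. Thus a chain exists with probability at most
$$K^{4n}/n!\le(e/K)^n\le T^{-10}.$$

We now work outside the exceptional events of Steps 1–3. The rest of the proof is deterministic.

**Step 4: a moving boundary.** Set $b_0=t_0$ and $\ell_1=1$. While $\ell_i<\infty$, define
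$$
b_i=\min\big(S_{\ell_i}\cap[b_{i-1}+K,\infty)\big),\qquad
\ell_{i+1}=\min\{F(a,b_i):a\in S_{\ell_i-1},\ a<b_i\}.
$$
For $i\le n$, the gap bound gives $b_i\le b_{i-1}+K^2\le t$, and (8) gives $\ell_{i+1}>\ell_i$. A finite $\ell_{i+1}$ is attained by some $a>b_i-K$. Since there is no chain, $\ell_{i+1}=\infty$ for some $i\le n$.

We claim that, for $\ell_i\le\ell<\ell_{i+1}$ with $\ell\le L$,
$$
b_i\in S_\ell,\qquad R^\ell_{j,\phi_\ell(j)}\ge1-\eta_\ell\quad\text{for all }j\in[b_i,t]. \tag{9}
$$
This holds trivially at layer $0$ with boundary $b_0$. At layer $L$ it gives $\phi_L(t)\ge b_i$. Taking $j=t$ and $j=\phi_L(t)$ then proves the lemma.

**Step 5: induction on the layer.** Fix $\ell\in[\ell_i,\ell_{i+1})$ and assume (9) at earlier layers. Put
$$
U=[1,b_i-K]\cup\big(S_{\ell_i-1}\cap[t_0,b_i)\big).
$$
Every row $j<b_i$ of $\mathbf R^{\ell_i-1}$ has mass at least $1-\eta_{\ell-1}$ on $U$. This follows from causality if $j<b_{i-1}$, and from (9) otherwise. The same bound holds for the rows $j<b_i$ of $\mathbf R^{\ell-1}$, which are convex combinations of these rows.

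Since $\ell<\ell_{i+1}$,
$$
Z_\ell(b_i)>Z_\ell(a)+3\delta\qquad\text{for all }a\in S_{\ell_i-1}\text{ with }a<b_i. \tag{10}
$$
As $b_i\in S_{\ell-1}\subset S_{\ell_i-1}$, we get $b_i\in S_\ell$.

Take a query $j\in[b_i,t]$. Put $c=\phi_{\ell-1}(j)$ and $b=\phi_\ell(j)$, so that $b_i\le b\le c$. Let $U'=U\cup(S_{\ell-1}\cap[b_i,c]\setminus\{b\})$. Then
$$
\omega_\ell(b,c)\ge\omega_\ell(a,c)+2\delta\qquad\text{for all }a\in U'. \tag{11}
$$
For $a\le b_i-K$, this is (6). For the other $a\in U$, combine $Z_\ell(b)\ge Z_\ell(b_i)$ with (10) and (7). For the remaining $a$, combine the maximality of $Z_\ell(b)$ with (8) and (7).

Call a key $s\le j$ a *copy* if $s\ge b_i$ and $\phi_{\ell-1}(s)=b$. The key $b$ itself is a copy. Up to mass $\eta_{\ell-1}$, the rows of $\mathbf R^{\ell-1}$ are supported on $\{b\}$ for copies, on $U'$ for all other keys, and on $\{c\}$ for the query. Conditioning the two rows in (1) on these sets changes the sum by at most $8T\eta_{\ell-1}\le\delta/2$.

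By (11), the logit of key $b$ therefore exceeds that of every non-copy by at least $\tau\delta$. The non-copies receive total attention at most $Te^{-\tau\delta}$. Hence
$$
R^\ell_{jb}\ge(1-Te^{-\tau\delta})(1-\eta_{\ell-1})\ge1-\eta_\ell ,
$$
which proves (9). ∎

### B.3 Proof of Theorem 1

The last assertion follows from Lemmas 3 and 4. For the first, we may assume $\Delta\le1$.

For $t>m$, let $\psi(t)$ be $\phi_L(t)$ computed with base $t-m$. Call $t$ *good* if $t>m$ and the conclusion of Lemma 2 holds. The number $n_{\rm bad}$ of other indices satisfies $\mathbb En_{\rm bad}\le m+CT\Delta$.

Let $\widetilde{\mathbf R}$ have the $\psi(t)$-th unit vector as row $t$ when $t$ is good, and a zero row otherwise. Its columns are orthogonal $0$–$1$ vectors, so its non-zero singular values are at least $1$. The difference $\mathbf R^L-\widetilde{\mathbf R}$ is the sum of a matrix of rank at most $n_{\rm bad}$ and a matrix of norm at most $2T^{-19/2}<T^{-8}$. Weyl's inequalities give
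$$
|\operatorname{rank}_\varepsilon(\mathbf R^L)-\operatorname{rank}\widetilde{\mathbf R}|\le n_{\rm bad}.
$$
The rank of $\widetilde{\mathbf R}$ is the number of distinct values of $\psi$ on good indices. If $t$ and $b=\psi(t)$ are both good, then $\psi(b)=b$, because row $b$ has at most one entry above $1/2$. Consequently,
$$
\Big|\operatorname{rank}\widetilde{\mathbf R}-\sum_{t>m}\mathbb 1_{\{\psi(t)=t\}}\Big|\le n_{\rm bad}.
$$

Subtract from each indicator its conditional mean given the weights and $\mathbf g_1,\dots,\mathbf g_{t-m}$. The indicator depends only on the weights and $\mathbf g_1,\dots,\mathbf g_t$. So the centered terms are uncorrelated at distance $m$ or more, and their sum has second moment at most $2mT$. By (5) and $Q_0=1$, the conditional mean is within $T^{-10}$ of $p(\mathbf x_{t-m})$ whenever $\mathbf x_{t-m}$ is regular. Shifting the summation index costs at most $m$. The total expected error is at most
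$$C(m+T\Delta+\sqrt{mT})\le CT\Delta .\qquad∎$$

### B.4 Proof of Theorem 2

**Reduction to Theorem 1.** Write $\mathbf W_{\rm QK}=\bar w(\mathbf I+\nu\mathbf B)$, where $\operatorname{tr}\mathbf B=0$, $\operatorname{tr}\mathbf B^2=d$, and $\|\mathbf B\|\le C$. Rotating the input by an independent Haar matrix does not change its law. We may therefore take
$$\widehat{\mathbf W}_\ell=(\mathbf I+\nu\mathbf B_\ell)/d,$$
with independent Haar conjugates $\mathbf B_\ell$ of $\mathbf B$. Then $L_*=1$, $\tau=\bar w\sqrt d$, and $\xi^2=d/(1+\nu^2)$. It follows that $K=O(T^{1/50})$ and $K\Delta\to0$. By Theorem 1, the rank is $(1+o_{\mathbb P}(1))\sum_tp(\mathbf x_t)$.

**Evaluation of $p$.** Let $\mathbf u,\mathbf v$ be unit vectors independent of $\mathbf B_\ell$. Concentration on the sphere and polarization give
$$|\mathbf u^\top\mathbf B_\ell\mathbf v|+|\mathbf u^\top\mathbf B_\ell^2\mathbf u-1|\le C\sqrt{\Lambda/d},$$
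except with probability $(TL)^{-3}$. Apply this with $\mathbf u\propto\mathbf x_t$, and with $\mathbf v=\mathbf u$ or $\mathbf v\propto\mathbf B_j\mathbf x_t$ for $j\ne\ell$. Together with the concentration of $\|\mathbf x_t\|^2/(td)$, this yields
$$
\frac{\langle(\mathbf I+\nu\mathbf B_\ell)\mathbf x_t,(\mathbf I+\nu\mathbf B_j)\mathbf x_t\rangle}{td}=1+\nu^2\mathbb 1_{\{\ell=j\}}+O\big(\sqrt{\Lambda/d}\big)
$$
for all $t,\ell,j$, with probability tending to one.

The left side is the covariance, over $\mathbf g$, of $(\sqrt{d/t}\,\mathbf g^\top\widehat{\mathbf W}_\ell\mathbf x_t)_\ell$. The main term is the covariance of $(Y_0+\nu Y_\ell)_\ell$. By (F4), $q_k(\mathbf x_t)$ differs from $\mathbb P((t/d)\zeta^2\ge k)$ by $O(T^{-1/7})$, uniformly in $k$ and $t$. For $k>T$, these two probabilities are at most $e^{-2k/K}$ and $Le^{-ck}$, respectively. Therefore
$$
\max_{t\le T}\sum_{k\ge1}\frac1k\big|q_k(\mathbf x_t)-\mathbb P((t/d)\zeta^2\ge k)\big|=o_{\mathbb P}(1). \tag{12}
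$$
Hence $p(\mathbf x_t)/f_L(t/d)\to1$ in probability, uniformly in $t$. This proves (2).

**Monotonicity.** Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. The variable $\max_{\ell\ge1}Y_\ell$ has density $h=L\varphi\Phi^{L-1}$, and $h(y)\ge h(-y)$ for $y>0$. Thus, for $a>0$,
$$
\frac{\partial}{\partial\nu}\mathbb P(\zeta\ge a)=\int_0^\infty y\,\big[h(y)\varphi(a-\nu y)-h(-y)\varphi(a+\nu y)\big]\,dy>0 .
$$
Now use $-\log f_L(r)=\sum_kk^{-1}\mathbb P(\zeta\ge\sqrt{k/r})$.

**Large depth.** Put $\beta=2\nu^2\log L$. Gaussian concentration and $\mathbb E\max_{\ell\ge1} Y_\ell\sim\sqrt{2\log L}$ give $\mathbb E\zeta^4=O(\beta^2)$. They also show that $\mathbb P(|\zeta^2/\beta-1|>1/A)$ decays like a power of $L$ for each fixed $A\ge2$.

We have $\mathsf H(y)=\log y+\gamma+O(1/y)$ for $y\ge1$, and $0\le\mathsf H(y)\le y$ always. Using Cauchy–Schwarz on the exceptional event, we obtain
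$$
\mathbb E\,\mathsf H(r\zeta^2)=\log(r\beta)+\gamma+O(1/A)+o(1)\qquad\text{uniformly for }A/\beta\le r\le2\kappa . \tag{13}
$$
The indices $t<Ad/\beta$ contribute at most $Ad/\beta$ to (2). The others contribute
$$
\big(1+O(1/A)+o(1)\big)\frac{e^{-\gamma}d}{\beta}\sum_{Ad/\beta\le t\le T}\frac1t=\big(1+O(1/A)+o(1)\big)\frac{e^{-\gamma}d\log\beta}{\beta}.
$$
Letting $A\to\infty$ and using $\log\beta\sim\log\log L$ proves (3). ∎

### B.5 Proof of Theorem 3

Work on the event (4), and fix $t$. For probability vectors $\mu,\mu'$ on $[1,t]$, define
$$E(\mu,\mu')=t-\sum_{a,b}\mu'_a\mu_b\min(a,b).$$
Let $\mu$ and $\mu'$ be row $t$ of $\mathbf R^{\ell-1}$ and $\mathbf R^\ell$, respectively. Draw $a\sim\mu'$ and $b,c\sim\mu$ independently.

The softmax average of the logits is at least their maximum minus $\log T$. Comparing with the key $t$ in (1) gives
$$\mathbb E[\omega_\ell(b,c)-\omega_\ell(a,c)]\le\tau^{-1}\log T.$$
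By (4), the integrand is at least $\min(b,c)-\min(a,c)-\frac14\sqrt{K|a-b|}$. Since $|a-b|\le t-\min(a,b)$, Jensen's inequality yields
$$
E(\mu,\mu')\le E(\mu,\mu)+\tau^{-1}\log T+\tfrac14\sqrt{KE(\mu,\mu')}.
$$
So $\sqrt{E(\mu,\mu')}\le\sqrt{E(\mu,\mu)}+v$, where $v=\sqrt{\tau^{-1}\log T}+\sqrt K/4$. The kernel $\min(a,b)$ is positive semidefinite, hence
$$
E(\mu',\mu')\le2E(\mu,\mu')-E(\mu,\mu)\le\big(\sqrt{E(\mu,\mu)}+2v\big)^2 .
$$
This quantity is $0$ at layer $0$, so at layer $L$ it is at most $4L^2v^2\le w$. It dominates $\sum_s(t-s)R^L_{ts}$, which proves the first claim.

Next, form $n=\lfloor T/h\rfloor$ consecutive blocks of length $h=\lceil64w\rceil$, starting at index $1$. By Markov's inequality, the $j$-th row of a block puts mass at most $\min(1,w/j)\le\sqrt{w/j}$ outside that block. The average of this over $j$ is at most $1/4$.

Compress $\mathbf R^L$ to the normalized block indicators. The result $\overline{\mathbf R}$ is stochastic with diagonal entries at least $3/4$, so $\|\overline{\mathbf R}-\mathbf I\|_{\rm F}^2\le n/8$. Hence at least $n/2$ of its singular values exceed $1/2$, and the same holds for $\mathbf R^L$. Finally, $\operatorname{rank}_{1/2}(\mathbf R^L)\ge1$ because $\mathbf R^L$ is stochastic. This covers the case $n=0$. ∎

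### B.6 Proof of Theorem 4

Use the reduction in B.4, so that $\Delta\to0$. Take $t_0=t-m$, and put $J=t-\phi_L(t)$, $J'=t-\phi_{L-1}(t)$, and $N=J+1$.

**The law of $N$.** Condition on the weights and on a regular $\mathbf x_{t_0}$. By (5), the law of $J$ is within $T^{-10}$ of the law with generating function $Q(z)/Q(1)$. This is the law of $\sum_kk\Pi_k$, where the $\Pi_k$ are independent Poisson variables with means $q_k/k$.

Put $n=\beta t_0/d$, which tends to infinity. By (12), the conditional Laplace transform of $J/n$ at $u\ge0$ is
$$
\exp\Big(-\mathbb E\sum_{1\le k\le n\zeta^2/\beta}\frac{1-e^{-uk/n}}{k}\Big)+o_{\mathbb P}(1).
$$
The inner sum tends in probability to $\int_0^1(1-e^{-uy})\,dy/y$. It is at most $u\zeta^2/\beta$, and so it is uniformly integrable. Since $t_0/t\to1$, this proves the first limit.

**The last layer rarely moves token $t$.** Let $q'_k$ and $M'$ refer to the first $L-1$ layers. The bound (5) also applies to $J'$ with $q'_k\le q_k$, and $0\le J'\le J\le m$. Couple the two Poisson sums monotonically and truncate them at $m$. This gives
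$$
\mathbb P(J\ne J')\le\mathbb E[J-J']\le\mathbb E\sum_k(q_k-q'_k)+o(1)=\mathbb E\big[\lfloor M^2\rfloor-\lfloor M'^2\rfloor\big]+o(1).
$$
The last difference vanishes unless layer $L$ is the unique maximizer in the definition of $M$. By exchangeability, its expectation is at most $\mathbb EM^2/L$. Since $\|\widehat{\mathbf W}_\ell\mathbf x_{t_0}\|\le C\|\mathbf x_{t_0}\|/d$, we have $\mathbb EM^2\le C\log L$. Hence $\mathbb P(J\ne J')\to0$.

**The attention row.** Apply Step 5 of B.2 to query $t$ in layer $L$. When $J=J'$, the copies are exactly the keys in $[t-N+1,t]$. Their logits differ by at most $16T\eta_L\bar w\sqrt d=O(T^{-8})$, and all other keys receive total weight at most $T^{-10}$. The row is therefore within $O(T^{-8})$ of uniform on this interval, with probability tending to one. It has at most $T$ entries, so its entropy is $\log N+o_{\mathbb P}(1)$.

Finally, (13) gives $f_L(t/d)\sim e^{-\gamma}d/(\beta t)$, which proves the second limit. ∎
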